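# Dimension and Sample Size for Predictively Oriented Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictively oriented (PrO) inference under the logarithmic score has a dual problem whose size does not depend on the dimension of the model. We ask whether the number of observations it needs is equally insensitive to dimension, and whether a good choice of divergence can help. For two classes of models we show that this number is exponential, and we find the exact exponent. Our lower bounds concern exact minimizers and a data-independent prior. They hold simultaneously for all penalties that satisfy the data-processing inequality, hence for every $\phi$-divergence and every regularization schedule.

First, we consider $d$-fold products of a finite-alphabet model whose benchmark risk is not attained at finite Kullback–Leibler (KL) divergence. Under positivity, support and nondegeneracy conditions, the critical sample size is $e^{\Lambda d}$ for an explicit $\Lambda$. At smaller exponents every PrO posterior has excess risk of order $d$. At larger exponents, sufficiently weak regularization makes the excess risk vanish.

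Second, we consider the well-specified Gaussian location model with a regular prior, where the critical sample size is $e^{d/2}$. For a KL penalty of weight $o(1/(d\log d))$, and for nonparametric maximum likelihood, the excess risk at $\log n=d/2+z\sqrt{d/2}$ converges to $-\log\Phi(z)$, where $\Phi$ is the standard normal distribution function. If the true parameter is drawn from an isotropic Gaussian prior and $\log n=o(d)$, then, to first order, no PrO posterior predicts better on average than the Bayesian posterior given a single observation.

**Keywords:** predictively oriented posteriors, $\phi$-divergence, sample complexity, nonparametric maximum likelihood, misspecification.

## 1. Introduction

A posterior distribution is useful for prediction because it pools evidence across observations. In the $d$-dimensional Gaussian location model, for instance, the Bayesian predictive distribution has excess logarithmic risk of order $d/n$. Predictively oriented (PrO) inference [8] was designed to keep predictions reliable when the model is wrong. It chooses a distribution $Q$ on the parameters by minimizing the empirical loss of the mixture $p_Q=\int p_\theta\,dQ(\theta)$ plus a divergence from the prior. For a fixed model and large $n$, and under regularity conditions, it predicts about as well as a Gibbs posterior when the model is correct, and strictly better when mixing improves on every single component [8, Theorem 1].

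Javeed, Kouri, Portone and White [6] derived the dual of this problem for the logarithmic score and an arbitrary $\phi$-divergence. The dual has $n+1$ variables in every dimension. Its optimality conditions express the PrO density, relative to the prior, as a nondecreasing function of a weighted sum of likelihoods. Bayesian and PrO inference therefore see the data through

$$
\prod_{i=1}^n p_\theta(X_i)
\qquad\text{and}\qquad
h(\theta)=\frac1n\sum_{i=1}^n\alpha_i\,p_\theta(X_i),\quad \alpha_i=\frac1{p_Q(X_i)},
$$

respectively. A product is large where the observations agree, whereas a sum is large wherever one of them is fitted well. How many observations does the sum need before it pools evidence, and can the choice of divergence reduce that number?

Our first contribution answers this question for products of finite-alphabet models. We work in the nonattainment regime emphasized in [6], where no mixing distribution of finite KL divergence achieves the benchmark risk. Under the further conditions of Assumption 5.1, the critical sample size $n^\star$ is given to first order by

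$$
\log n^\star=\int\log\frac{\sup_\theta p_\theta(x)}{p^\dagger(x)}\,dP_0(x),
\tag{1.1}
$$

where $P_0$ is the data-generating distribution and $p^\dagger$ is the best predictive density. No $\phi$-divergence and no regularization parameter lowers this exponent, even if both are chosen with knowledge of the sample and of $P_0$. The approximation profile of [6] enters the proof as a large-deviation rate. For $d$ independent copies of the categorical example of [6], the critical sample size is $(13/8)^{d/3}$, although fitting the coordinates separately succeeds once $n\gg d^2$.

Our second contribution is a finer analysis of the well-specified Gaussian location model, where (1.1) equals $d/2$. For regular priors, we show that no divergence achieves bounded excess risk when $d/2-\log n\gg d^{3/4}$. For a KL penalty of weight $o(1/(d\log d))$, we compute the limiting excess risk throughout the critical window. When the true parameter is drawn from an isotropic Gaussian prior, we show that subexponentially many observations are worth no more to PrO inference, to first order, than one observation is to Bayesian inference.

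The guarantees for exact log-score PrO posteriors in [6, 8] rest on a uniform deviation term whose dependence on dimension is not tracked. The bounds in [9] concern approximations with finitely many particles. Without a penalty, PrO inference reduces to the nonparametric maximum likelihood estimator (NPMLE). For Gaussian mixtures with sub-Gaussian mixing distributions, its squared Hellinger risk was bounded by a multiple of $(\log n)^{d+1}/n$ in [11] and by the minimax order $(\log n)^d/n$ in [12]. A parametric rate for finitely supported mixing distributions on a compact set is proved in [13]. These results treat $d$ as fixed, and $(\log n)^d/n$ is small for large $n$ only when $\log n\gtrsim d\log d$. We know of no earlier sharp threshold in growing dimension for PrO posteriors or for the Gaussian NPMLE.

Exponential sample sizes have been studied for other procedures. Biroli and Mézard [2] describe phase transitions of kernel density estimators when $\log n$ is proportional to $d$. Chatterjee and Diaconis [4] show that importance sampling needs a sample size exponential in an expected log-likelihood ratio. Our upper bounds borrow their truncation of the likelihood ratio at its typical value, and combine it with the first-order condition used to analyze maximum likelihood over convex classes [10].

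Section 2 fixes notation, and Section 3 defines the penalties and states the standing assumptions. Section 4 proves risk inequalities for general models. Section 5 establishes the threshold for product models. Section 6 treats the categorical and Gaussian examples, and Section 7 concludes.

## 2. Background and notation

Let $X_1,\dots,X_n$ be independent with law $P_0$, and let $P_n$ be their empirical measure. We write $P\psi=\int\psi\,dP$. The model consists of jointly measurable densities $p_\theta$, $\theta\in\Theta$, and $\Pi$ is a prior that does not depend on the data. A mixing distribution is a probability measure $Q$ on $\Theta$. It induces a predictive distribution $P_Q$ with density $p_Q=\int p_\theta\,dQ(\theta)$. Put

$$
\bar p(x)=\sup_{\theta\in\Theta}p_\theta(x).
$$

We compare predictions with a benchmark density $p^\dagger$, and write

$$
r_\theta=\frac{p_\theta}{p^\dagger},\qquad r_Q=\frac{p_Q}{p^\dagger},\qquad \operatorname{Ex}(Q)=-P_0\log r_Q .
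$$

In all our models, $-P_0\log p^\dagger$ is the infimum of the predictive risk $-P_0\log p_Q$, both over all $Q$ and over those of finite KL divergence from $\Pi$. Thus $\operatorname{Ex}(Q)$ is the excess predictive risk of [6, Section 5].

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $d$ and may change from line to line.

## 3. Problem formulation

### 3.1. Penalties and PrO posteriors

A *penalty* is a map $D$ from mixing distributions to $[0,\infty]$ such that

$$
D(QK)\le D(Q)\quad\text{for every Markov kernel }K\text{ with }\Pi K=\Pi .
\tag{3.1}
$$

By the data-processing inequality, examples include $D=\varepsilon D_\phi(\cdot\|\Pi)$ for every $\phi$-divergence and every $\varepsilon>0$. This is so whether singular parts are forbidden, as in [6], or charged at the rate $\lim_{t\to\infty}\phi(t)/t$. Rényi divergences, divergence constraints and $D\equiv0$ are also penalties.

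A *PrO posterior* is a mixing distribution $Q$ with $D(Q)<\infty$ that minimizes

$$
-P_n\log p_Q+D(Q)
\tag{3.2}
$$

over all mixing distributions, for some penalty $D$. When a statement holds on some event for *every* PrO posterior, the event does not depend on $D$. The penalty may then be chosen after seeing the data.

### 3.2. Standing assumptions

**Assumption 3.1 (Model assumptions).** The densities $p_\theta$ and $p^\dagger$ are positive, $\bar p$ is finite and measurable, and $P_0r_\theta\le1$ for every $\theta$.

The last condition is the first-order condition for $p^\dagger$, and it gives $\operatorname{Ex}(Q)\ge0$ by Jensen's inequality. If $\phi$ is superlinear, as it is for the KL and $\chi^2$ divergences, then (3.2) has a minimizer, because the sublevel sets of $D_\phi$ are weakly compact in $L^1(\Pi)$. For other penalties our results apply to whatever minimizers exist.

## 4. Ordering and predictive risk

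This section derives the inequalities used for both classes of models. Assumption 3.1 is in force throughout. For a PrO posterior $Q$, define

$$
h(\theta)=\frac1n\sum_{i=1}^n\frac{p_\theta(X_i)}{p_Q(X_i)},\qquad H=\sup_\theta h(\theta)<\infty .
$$

This is the weighted likelihood in the dual of [6] and, up to an affine change, the gradient function of Lindsay [7]. We have $Qh=1$, so $H\ge1$. For any mixing distribution $Q'$,

$$
\frac{d}{dt}\Big|_{t=0}\Big\{-P_n\log p_{(1-t)Q+tQ'}\Big\}=1-Q'h .
\tag{4.1}
$$

### 4.1. Optimality conditions

For $\phi$-divergences under strong duality, the next lemma follows from the optimality conditions in [6, Section 4.2]. A rearrangement argument extends it to all penalties.

**Lemma 4.1 (Ordering).** *Let $Q$ be a PrO posterior. If $A,B\subset\Theta$ are measurable and $\sup_Ah<\inf_Bh$, then*

$$
Q(A)\,\Pi(B)\le\Pi(A)\,Q(B).
$$

*Proof.* We may assume that both sets are nonempty. Let $\gamma=\inf_Bh-\sup_Ah$. For $\theta\in A$ and $\theta'\in B$ put

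$$
k(\theta,\theta')=k(\theta',\theta)=\frac{\gamma}{h(\theta')-h(\theta)},
$$

and let $k=0$ on all other pairs. Since $k$ is symmetric and $0\le k\le1$, the Markov kernel

$$
K(\theta,d\theta')=k(\theta,\theta')\,\Pi(d\theta')+\Big\{1-\int k(\theta,\cdot)\,d\Pi\Big\}\delta_\theta(d\theta')
$$

preserves $\Pi$. So does $(1-t)I+tK$ for $0\le t\le 1$. By (3.1), the penalty along the segment from $Q$ to $QK$ is at most $D(Q)$. Optimality and (4.1) therefore give

$$
0\ge(QK)h-Qh=\iint k(\theta,\theta')\{h(\theta')-h(\theta)\}\,Q(d\theta)\,\Pi(d\theta')
=\gamma\{Q(A)\Pi(B)-Q(B)\Pi(A)\}.\qquad\square
$$

**Lemma 4.2 (Comparison).** *If $Q$ is a PrO posterior for a convex penalty $D$, then $Q'h\le1+D(Q')$ for every mixing distribution $Q'$.*

*Proof.* Optimality, convexity and (4.1) give $0\le1-Q'h+D(Q')-D(Q)$, and $D(Q)\ge0$. $\square$

### 4.2. Lower bounds

For a set $A$ of parameters and a set $F$ of observations, define

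$$
S(A,F)=\sup_{\theta\in A}\ \sum_{i:\,X_i\in F}\frac{p_\theta(X_i)}{\bar p(X_i)} .
$$

This quantity is small when the parameters in $A$ fit the observations in $F$ much worse than their individual maximum likelihood estimates do, even after summing over the sample.

**Proposition 4.3 (Posterior mass bound).** *For every PrO posterior $Q$ and all measurable $A$ and $F$,*

$$
\int_Ah\,dQ\le P_n(F^c)+H\,S(A,F).
\tag{4.2}
$$

*If, in addition, $\Pi(B)>0$ and $h\ge\beta H$ on $B$ for some $\beta>0$, then*

$$
Q(A)\le\frac{\Pi(A)}{\Pi(B)}+\frac2\beta\big\{P_n(F^c)+S(A,F)\big\}.
\tag{4.3}
$$

*Proof.* The left side of (4.2) is the average over $i$ of $\int_Ap_\theta(X_i)\,dQ/p_Q(X_i)$. Each term is at most one, and we use this bound when $X_i\notin F$. When $X_i\in F$, we use $p_Q(X_i)\ge\bar p(X_i)/(nH)$, which follows by keeping one summand of $h$. This gives (4.2).

By Lemma 4.1, the part of $A$ on which $h\le\beta H/2$ has $Q$-mass at most $\Pi(A)/\Pi(B)$. The rest has mass at most $2(\beta H)^{-1}\int_Ah\,dQ$. Now apply (4.2) and $H\ge1$. $\square$

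**Lemma 4.4 (From mass to risk).** *Let $A$ be a measurable set of parameters and $G$ a measurable set of observations. Put $u=P_0(G^c)$ and $v=\sup_{\theta\notin A}P_0(r_\theta1_G)$, and assume $u<1$. Every mixing distribution $Q$ satisfies*

$$
\operatorname{Ex}(Q)\ge(1-u)\log\frac1{Q(A)+v}+u\log u+(1-u)\log(1-u).
$$

*Proof.* We have $P_0(r_Q1_G)\le Q(A)+v$ and $P_0(r_Q1_{G^c})\le1$. Apply Jensen's inequality conditionally on $G$ and on $G^c$. $\square$

### 4.3. An upper bound

The next result needs a bound on the likelihood ratios only on a set $E$. Up to an entropy factor, it is effective as soon as $n$ exceeds that bound rather than its square. This is what makes our upper and lower exponents agree.

**Proposition 4.5 (Truncated risk bound).** *Let $M\ge1$, let $w=P_0(E)>0$, and suppose that $r_\theta\le M$ on $E$ for all $\theta$. Suppose that $N$ members of the class $\{r_\theta1_E:\theta\in\Theta\}$ form an $(M/n)$-net for it in the supremum norm. Put $V=\log(2N)$, assume $MV\le n$, and fix $a\in(0,1)$.*

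*There is a random variable $\omega\ge0$ with $\mathbb E\omega\le Ca^{-2}\sqrt{MV/n}$, for a universal $C$, such that the following holds. For every mixing distribution $Q$ and every $J\ge P_n(1/r_Q)+\omega$,*

$$
P_0\Big(\frac{1_E}{r_Q+a}\Big)\le J
\tag{4.4}
$$

*and*

$$
-P_0(1_E\log r_Q)\le w\log\frac Jw+\sqrt a+\sqrt{2J}\,a^{1/4}\,W_Q,
\tag{4.5}
$$

*where $W_Q=\|\log(1+1/r_Q)\|_{L^2(P_0)}$.*

The proof is given in Appendix A.

## 5. Sample size for product models

This section identifies the critical sample size when each observation has $d$ independent coordinates.

### 5.1. Setting

Let $\mathsf Y$ be a finite set and let $g_t$, $t\in T$, be probability vectors on $\mathsf Y$. Let $\pi$ be a prior on $T$, and let $f$ be a strictly positive probability vector. We take

$$
\Theta=T^d,\qquad p_\theta(x)=\prod_{k=1}^dg_{\theta_k}(x_k),\qquad\Pi=\pi^{\otimes d},\qquad P_0=f^{\otimes d}.
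$$

Let $\mathcal G$ be the closure of $\{g_t:t\in T\}$. Write $\bar g(y)=\sup_tg_t(y)$, $g_\nu=\int g_t\,d\nu(t)$ and $R(g)=-\sum_yf(y)\log g(y)$. Let $g^\dagger$ be the unique minimizer of $R$ over the convex hull of $\mathcal G$. The KL approximation profile of [6] for one coordinate is

$$
\mathcal A(\rho)=\inf\{R(g_\nu)-R(g^\dagger):\ D_{\rm KL}(\nu\|\pi)\le\rho\}.
$$

**Assumption 5.1 (Product model assumptions).**

1. We have $\inf_{t,y}g_t(y)>0$, and $\pi\{t':\|g_{t'}-g_t\|<\delta\}>0$ for all $t\in T$ and $\delta>0$.
2. We have $\mathcal A(\rho)>0$ for every $\rho<\infty$.
3. There is no random pair $(Y,\tilde g)\in\mathsf Y\times\mathcal G$ such that $Y\sim f$, $\tilde g(Y)=\bar g(Y)$ almost surely, and $\mathbb E\tilde g=g^\dagger$.

Since KL balls are weakly compact, the second condition says exactly that the benchmark is not attained at finite KL divergence. Some such condition is needed, because the prior is already optimal if $g_\pi=g^\dagger$. The third condition says that averaging single-observation maximum likelihood fits does not produce $g^\dagger$. Both conditions hold in a well-specified model if $f$ is an extreme point of the convex hull of $\mathcal G$ and $\pi\{t:g_t=f\}=0$. Section 6.1 gives a misspecified example.

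The benchmark density is $p^\dagger=(g^\dagger)^{\otimes d}$. The first-order condition $\sum_yf(y)g_t(y)/g^\dagger(y)\le1$ gives $P_0r_\theta\le1$, so Assumption 3.1 holds. Define

$$
\Lambda=\sum_{y\in\mathsf Y}f(y)\log\frac{\bar g(y)}{g^\dagger(y)} .
$$

We have $\Lambda>0$, since otherwise $\mathcal G=\{g^\dagger\}$.

### 5.2. The threshold

**Theorem 5.2 (Critical sample size).** *Suppose that Assumption 5.1 holds, and fix $\gamma>0$. There is $c>0$ such that the following statements hold for all sufficiently large $d$.*

*(a) Suppose that $\log n\le(\Lambda-\gamma)d$. With probability at least $1-e^{-cd}$, every PrO posterior $Q$ satisfies $\operatorname{Ex}(Q)\ge cd$.*

*(b) Suppose that $\log n\ge(\Lambda+\gamma)d$. Let $D$ be a convex penalty, and suppose that some mixing distribution $Q'$ and some $\eta\in[0,1]$ satisfy*

$$
p_{Q'}\ge e^{-\eta}p^\dagger,\qquad D(Q')\le\eta .
\tag{5.1}
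$$

*With probability at least $1-e^{-cd}$, every PrO posterior $Q$ for $D$ satisfies $\operatorname{Ex}(Q)\le2\eta+e^{-cd}$.*

*Proof.* We first record a covering bound. The vectors $\log g_t$ lie in a bounded subset of $\mathbb R^{\mathsf Y}$, which we partition into cubes of side $\delta/d$ for $0<\delta\le1$. It follows that every subset of $\Theta$ contains a $\delta$-net for the distance $\|\log p_\theta-\log p_{\theta'}\|_\infty$ whose cardinality $N$ satisfies

$$
\log N\le Cd\log(Cd/\delta).
\tag{5.2}
$$

For part (a), let $m_\theta=d^{-1}\sum_kg_{\theta_k}$ and define

$$
A_s=\{\theta:\ R(m_\theta)\le R(g^\dagger)+s\}.
$$

Let $F_\delta$ be the set of $x\in\mathsf Y^d$ in which the relative frequency of each $y$ is within $\delta$ of $f(y)$. Hoeffding's inequality gives $P_0(F_\delta^c)\le2|\mathsf Y|e^{-2\delta^2d}$. We show that $Q(A_s)$ is exponentially small for some fixed $s>0$, and that parameters outside $A_s$ predict badly.

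*Step 1: bounding $S$.* There are $s_0,\delta_0,\gamma_0>0$, independent of $d$, such that

$$
p_\theta(x)\le e^{-\gamma_0d}\,\bar p(x),\qquad\theta\in A_{s_0},\ x\in F_{\delta_0}.
\tag{5.3}
$$

Otherwise, take counterexamples with $s_0,\delta_0,\gamma_0\to0$. The empirical distributions of the pairs $(x_k,g_{\theta_k})$ have a weak limit point on the compact set $\mathsf Y\times\mathcal G$. Under this limit $Y\sim f$, $R(\mathbb E\tilde g)\le R(g^\dagger)$ and $\mathbb E\log\{\bar g(Y)/\tilde g(Y)\}=0$. This contradicts the third condition.

Decrease $\delta_0$ so that $\bar p\ge e^{(\Lambda-\gamma/2)d}p^\dagger$ on $F=F_{\delta_0}$, and let $b=e^{-d\min(\gamma_0,\gamma/2)}$. For fixed $\theta\in A_{s_0}$, the variables $U_i=1_F(X_i)p_\theta(X_i)/\bar p(X_i)$ lie in $[0,b]$ by (5.3), and

$$
\sum_i\mathbb EU_i\le ne^{-(\Lambda-\gamma/2)d}P_0r_\theta\le b .
$$

Since $e^y\le1+(e-1)y$ on $[0,1]$, we obtain $\mathbb E\exp(\sum_iU_i/b)\le e^{e-1}$. Take a net of $A_{s_0}$ as in (5.2) with $\delta=1$. A union bound gives $S(A_{s_0},F)\le eb(\log N+d)$ with probability at least $1-e^{e-1-d}$. Markov's inequality controls $P_n(F^c)$. Hence there is $c_1>0$ such that, for large $d$ and with probability at least $1-e^{-c_1d}$,

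$$
P_n(F^c)+S(A_{s_0},F)\le e^{-c_1d}.
\tag{5.4}
$$

We work on this event and fix any PrO posterior $Q$.

*Step 2: a set on which $h$ is large.* Choose $\theta^\circ$ with $h(\theta^\circ)\ge H/2$, and let

$$
B=\{\theta:\ g_{\theta_k}(y)\ge e^{-c_1/2}g_{\theta^\circ_k}(y)\text{ for all }k\text{ and }y\}.
$$

Then $h\ge\frac12e^{-c_1d/2}H$ on $B$. By the first condition and compactness of $\mathcal G$, we have $\Pi(B)\ge e^{-\rho_1d}$ for a constant $\rho_1$ that does not depend on $\theta^\circ$ or $d$.

*Step 3: the prior mass of $A_s$.* Fix $0<s<\min\{s_0,\mathcal A(\rho_1+1)\}$, which is possible by the second condition. We use Csiszár's conditioning argument [5]. If $\Pi(A_s)>0$, let $\nu$ be the average of the $d$ marginals of $\Pi(\cdot\mid A_s)$. Superadditivity and convexity of the KL divergence give

$$
d\,D_{\rm KL}(\nu\|\pi)\le-\log\Pi(A_s).
$$

The vector $g_\nu$ is an average of $m_\theta$ over $A_s$, so $R(g_\nu)\le R(g^\dagger)+s$. The choice of $s$ then forces $D_{\rm KL}(\nu\|\pi)>\rho_1+1$. Therefore $\Pi(A_s)\le e^{-(\rho_1+1)d}$, and (4.3) and (5.4) yield

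$$
Q(A_s)\le e^{-d}+4e^{-c_1d/2}.
\tag{5.5}
$$

*Step 4: parameters outside $A_s$.* If $\theta\notin A_s$, then $\sum_yf(y)\log\{m_\theta(y)/g^\dagger(y)\}<-s$. These logarithms are uniformly bounded. Hence, for a small $\delta>0$ independent of $\theta$ and $d$,

$$
\prod_k\frac{m_\theta(x_k)}{g^\dagger(x_k)}\le e^{-sd/2},\qquad x\in G:=F_\delta .
$$

It follows that

$$
P_0(r_\theta1_G)\le e^{-sd/2}\prod_{k=1}^d\sum_y\frac{f(y)g_{\theta_k}(y)}{m_\theta(y)}\le e^{-sd/2},
$$

because the $d$ factors have arithmetic mean one. Lemma 4.4 and (5.5) now prove (a).

For part (b), let $M=e^{(\Lambda+\gamma/2)d}$ and $E=\{\bar p\le Mp^\dagger\}$. By Hoeffding's inequality, $1-w=P_0(E^c)$ is exponentially small. The net in (5.2) with $\delta=1/n$ meets the requirement of Proposition 4.5, since $|r_\theta-r_{\theta'}|\le M|\log r_\theta-\log r_{\theta'}|$ on $E$. It gives $MV/n\le e^{-\gamma d/3}$ for large $d$. Take $a=e^{-\gamma d/24}$. Then $\mathbb E\omega\le Ce^{-\gamma d/12}$, so $\omega$ is exponentially small outside an event of exponentially small probability.

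Lemma 4.2 and (5.1) give $P_n(1/r_Q)\le e^\eta Q'h\le e^{2\eta}$. We may therefore take $J=e^{2\eta}+\omega$, for which

$$
w\log(J/w)\le2\eta+\omega+(1-w).
$$

Finally, $|\log r_Q|\le Cd$ everywhere. Thus $W_Q\le Cd$, and $E^c$ contributes at most $Cd(1-w)$ to the excess risk. The claim follows from (4.5). $\square$

**Remark 5.3 (Divergences that reach the threshold).** Let $\phi$ be finite on $(0,\infty)$. Write $g^\dagger$ as a finite convex combination of points of $\mathcal G$, replace each point by $\pi$ conditioned on a small neighborhood of it, and mix in a small multiple of $\pi$. This gives $\nu$ with $g_\nu\ge e^{-1/d^2}g^\dagger$ and with $d\nu/d\pi$ bounded above and away from zero. The distribution $Q'=\nu^{\otimes d}$ has finite $\phi$-divergence. Hence (5.1) holds for $D=\varepsilon D_\phi$ with $\eta=1/d$ whenever $\varepsilon$ is small enough, depending on $d$ and $\phi$. These divergences may need different schedules, but they share the exponent $\Lambda$.

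## 6. Examples

The first example applies Theorem 5.2 to a misspecified model. The second is well specified, and its symmetry allows us to describe the transition itself.

### 6.1. Categorical example

As in [6, Section 6.1], let $\pi$ be uniform on $T=(-1,1)$, and take

$$
g_t=\Big(\frac{3-t^2+t}8,\ \frac{3-t^2-t}8,\ \frac{1+t^2}4\Big),\qquad f=\Big(\frac16,\frac16,\frac23\Big).
$$

It is shown there that $g^\dagger=(1/4,1/4,1/2)$ and that $e^\rho\mathcal A(\rho)\to1/(3e)$.

**Corollary 6.1 (Categorical threshold).** *Let $d\to\infty$ with $d^{-1}\log n\to\lambda$. If $\lambda<\frac13\log\frac{13}8$, then with probability tending to one every PrO posterior has excess risk at least $cd$. If $\lambda>\frac13\log\frac{13}8$, then the excess risk under KL regularization with $\varepsilon=1/(\sqrt n\log n)$ tends to zero in probability.*

*Proof.* The first condition of Assumption 5.1 is clear. The second follows from the limit above, because $\mathcal A$ is nonincreasing. The first two coordinates of $g_t$ are maximized only at $t=1/2$ and $t=-1/2$, respectively, where the third coordinate equals $5/16$. Thus $\tilde g(Y)=\bar g(Y)$ forces $\mathbb E\tilde g(3)\le7/16<g^\dagger(3)$, which verifies the third condition. Also $\bar g=(13/32,13/32,1/2)$, so $\Lambda=\frac13\log\frac{13}8$.

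For $\varepsilon\le1/e$, let $\nu$ be uniform on $\{1-\varepsilon<|t|<1\}$. Then $g_\nu\ge e^{-\varepsilon}g^\dagger$ and $D_{\rm KL}(\nu\|\pi)=\log(1/\varepsilon)$. Hence $\nu^{\otimes d}$ satisfies (5.1) with $\eta=d\varepsilon\log(1/\varepsilon)\to0$. Apply Theorem 5.2. $\square$

The estimation problem itself is easy. If each coordinate is fitted separately with the same schedule, the bounds in [6, Section 6.1] give an expected excess risk of $O(n^{-1/2})$ per coordinate, and so $O(d/\sqrt n)$ in total. The exponential cost comes from applying PrO inference jointly to independent problems.

### 6.2. Gaussian location example

Let $P_\theta=N(\theta,I_d)$ for $\theta\in\mathbb R^d$, let $P_0=P_{\theta_0}$, and let $p^\dagger=p_{\theta_0}$. Then $\operatorname{Ex}(Q)=D_{\rm KL}(P_0\|P_Q)$.

**Assumption 6.2 (Regular prior).** For some $\kappa\ge0$ independent of $d$, the prior has a Lebesgue density that takes values in $[e^{-\kappa d},e^{\kappa d}]$ on the ball of radius $4\sqrt d$ about $\theta_0$.

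This holds for $\Pi=N(0,\tau^2I_d)$ when $\tau$ is fixed and $\|\theta_0\|^2=O(d)$. In the next two proofs we translate so that $\theta_0=0$. Then

$$
r_\theta(x)=e^{\langle\theta,x\rangle-\|\theta\|^2/2},\qquad
\frac{p_\theta(x)}{\bar p(x)}=e^{-\|x-\theta\|^2/2}=r_\theta(x)\,e^{-\|x\|^2/2}.
\tag{6.1}
$$

We use the following tail bounds, valid for $y>0$ [1, Lemma 8.1]:

$$
P_\theta\Big\{\|X\|^2\le d+\|\theta\|^2-2\sqrt{(d+2\|\theta\|^2)y}\Big\}\le e^{-y},\qquad
P_0\big\{\|X\|^2\ge d+2\sqrt{dy}+2y\big\}\le e^{-y}.
\tag{6.2}
$$

For $0<s\le d$, let $G_s=\{\|x\|^2\le d+s/2\}$. Since $P_\theta(G_s)$ decreases in $\|\theta\|$, these bounds give

$$
P_0(G_s^c)\le e^{-s^2/(48d)},\qquad\sup_{\|\theta\|^2\ge s}P_\theta(G_s)\le e^{-s^2/(48d)}.
\tag{6.3}
$$

The function $h$ is positive and vanishes at infinity, so it has a maximizer $\theta^*$. The equation $\nabla h(\theta^*)=0$ says that $\theta^*$ is the average of the $X_i$ with weights proportional to $p_{\theta^*}(X_i)/p_Q(X_i)$. Jensen's inequality with these weights gives

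$$
h(\theta)\ge He^{-\|\theta-\theta^*\|^2/2}.
\tag{6.4}
$$

If $n\le e^d$, then by (6.2), with probability at least $1-e^{-d}$,

$$
\|\theta^*\|\le\max_i\|X_i\|\le3\sqrt d .
\tag{6.5}
$$

#### 6.2.1. A lower bound for all penalties

**Theorem 6.3 (Gaussian lower bound).** *Suppose that Assumption 6.2 holds and that $\Delta=d/2-\log n>0$. With probability at least $1-2e^{-\Delta^2/(8d)}$, every PrO posterior satisfies*

$$
\operatorname{Ex}(Q)\ge c\,\frac{\Delta^4}{d^3}-4,
$$

*where $c>0$ depends only on $\kappa$.*

*Proof.* Let $\lambda=e^{2\kappa+1}$ and $s=\Delta^2/(256\lambda^2d)$, and put

$$
A=\{\|\theta\|^2\le s\},\qquad B=\{\|\theta-\theta^*\|^2\le\lambda^2s\},\qquad F=\{\|x\|^2\ge d-\Delta\}.
$$

By (6.2), $P_0(F^c)\le e^{-\Delta^2/(4d)}$. Markov's inequality shows that, with the stated probability, both (6.5) and $P_n(F^c)\le e^{-\Delta^2/(8d)}$ hold. Since $\Delta\le d/2$, equation (6.1) gives

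$$
S(A,F)\le n\exp\Big\{-\tfrac12\big(\sqrt{d-\Delta}-\sqrt s\big)^2\Big\}
\le e^{-\Delta/2+\sqrt{sd}}\le e^{-7\Delta/16}\le e^{-\Delta^2/(8d)}.
$$

Both $A$ and $B$ lie in the ball of radius $4\sqrt d$, so $\Pi(A)/\Pi(B)\le e^{2\kappa d}\lambda^{-d}=e^{-d}$. By (6.4), we may take $\beta=e^{-\Delta^2/(512d)}$ in (4.3). Hence

$$
Q(A)\le e^{-d}+4e^{\Delta^2/(512d)-\Delta^2/(8d)}\le5e^{-\Delta^2/(9d)}.
$$

Let $y=s^2/(48d)$. It equals $c\Delta^4/d^3$ and is at most $\Delta^2/(9d)$. If $y<4$, there is nothing to prove. Otherwise, Lemma 4.4 with $G=G_s$ and (6.3) give

$$
\operatorname{Ex}(Q)\ge(1-e^{-y})(y-\log6)-\log2\ge y-4.\qquad\square
$$

The excess risk is therefore at least of order $d$ when $\log n\le(1/2-\gamma)d$ for a fixed $\gamma>0$, and it diverges whenever $\Delta/d^{3/4}\to\infty$.

#### 6.2.2. The critical window

The next theorem shows that the exponent $1/2$ is attained. Near and above the threshold, its condition on $\varepsilon$ covers every schedule that decays like a power of $n$. The case $\varepsilon=0$ means $D\equiv0$, that is, the NPMLE.

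**Theorem 6.4 (Limiting excess risk).** *Suppose that Assumption 6.2 holds. Let $d\to\infty$, and let $n$ and $\varepsilon\ge0$ depend on $d$ in such a way that*

$$
\frac{\log n-d/2}{\sqrt{d/2}}\to z\in[-\infty,\infty],\qquad\varepsilon\,d\log d\to0 .
$$

*If $Q$ is a PrO posterior for $D=\varepsilon D_{\rm KL}(\cdot\|\Pi)$, then*

$$
\operatorname{Ex}(Q)\to-\log\Phi(z)\quad\text{in probability},
$$

*where $\Phi$ is the standard normal distribution function.*

*Proof.* For $\|\theta\|\le3\sqrt d$, let $Q'$ be uniform on the ball of radius $d^{-1/2}$ about $\theta$. Jensen's inequality gives $p_{Q'}\ge e^{-1/(2d)}p_\theta$. The ball contains a cube of side $2/d$, so $D_{\rm KL}(Q'\|\Pi)\le d(\kappa+\log d)$. Lemma 4.2 therefore yields

$$
\sup_{\|\theta\|\le3\sqrt d}h(\theta)\le e^{1/(2d)}\{1+\varepsilon d(\kappa+\log d)\}=1+o(1).
\tag{6.6}
$$

*Upper bound.* We may assume $z>-\infty$. Let

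$$
M=\min(nd^{-40},e^d),\qquad E=\{\|x\|^2\le2\log M\}.
$$

By the central limit theorem, $w=P_0(E)\to\Phi(z)>0$. By (6.1), $r_\theta\le M$ on $E$.

For $x\in E$, the function $\theta\mapsto e^{-\|x-\theta\|^2/2}$ is $1$-Lipschitz, and it is at most $1/n$ outside the centered ball of radius $\sqrt{2d}+\sqrt{2\log n}$. A $(1/n)$-net of that ball, together with one point outside it, thus meets the requirement of Proposition 4.5 with $V\le Cd\log(dn)$. Since $\log(dn)/n$ decreases in $n$, we obtain $MV/n\le Cd^{-38}$. Take $a=d^{-8}$, so that $\mathbb E\omega\le Cd^{-3}$. Because $P_n(1/r_Q)=h(0)$, the bound (6.6) allows us to take $J=1+o_p(1)$.

We next bound $W_Q$. The Cauchy–Schwarz inequality and (4.4) give $w^2\le J\{P_Q(E)+a\}$. If $\|\theta\|>3\sqrt d$, projecting onto the direction of $\theta$ shows that $P_\theta(E)\le e^{-(3-\sqrt2)^2d/2}\le e^{-d}$. So, with probability tending to one,

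$$
Q\{\|\theta\|\le3\sqrt d\}\ge w^2/J-a-e^{-d}\ge\Phi(z)^2/2 .
$$

On this event $r_Q(x)\ge\frac12\Phi(z)^2\exp(-3\sqrt d\,\|x\|-9d/2)$, and hence $W_Q=O(d)$. Now (4.5) gives

$$
-\frac1wP_0(1_E\log r_Q)\le-\log\Phi(z)+o_p(1).
\tag{6.7}
$$

It remains to account for $E^c$. The function $\log r_Q$ is convex, since $r_Q$ is a mixture of exponentials of affine functions. If $U$ is uniform on the unit sphere, then $\rho\mapsto\mathbb E_U\log r_Q(\rho U)$ is even and convex, and therefore nondecreasing on $[0,\infty)$. Since $E$ is a centered ball, $\operatorname{Ex}(Q)$ is at most the left side of (6.7).

*Lower bound.* We may assume $z<\infty$, so that eventually $n\le e^d$. Along any subsequence with $\log n\le d/4$, Theorem 6.3 shows that the excess risk diverges. Assume therefore that $\log n\ge d/4$. Let

$$
A=\{\|\theta\|^2\le d/100\},\qquad F=\{\|x\|^2\ge2\log(nd)\}.
$$

Then $P_n(F^c)\to\Phi(z)$ in probability, and $S(A,F)\le d^{-1}\sup_{\theta\in A}P_nr_\theta$ by (6.1).

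To bound the supremum, let $T_k=(P_n-P_0)x^{\otimes k}$. Expanding the exponential and applying the Cauchy–Schwarz inequality gives

$$
|P_nr_\theta-1|^2\le\Big|\sum_{k\ge0}\frac{\langle\theta^{\otimes k},T_k\rangle}{k!}\Big|^2
\le e^{8\|\theta\|^2}\sum_{k\ge0}\frac{\|T_k\|^2}{8^kk!}.
$$

We have $\mathbb E\|T_k\|^2\le n^{-1}P_0\|x\|^{2k}$ and $P_0e^{\|x\|^2/8}=(4/3)^{d/2}$. Hence

$$
\mathbb E\sup_{\theta\in A}|P_nr_\theta-1|^2\le n^{-1}e^{0.08d}(4/3)^{d/2}\le e^{-0.02d},
$$

and so $S(A,F)=o_p(1)$.

By (6.5) and (6.6), $H=1+o_p(1)$. Since $Qh=1$,

$$
\int_Ah\,dQ\ge1-H\{1-Q(A)\}\ge Q(A)-(H-1).
$$

Together with (4.2), this gives $Q(A)\le\Phi(z)+o_p(1)$. Lemma 4.4 and (6.3) with $s=d/100$ complete the proof. $\square$

The number $\Phi(z)$ is the limiting proportion of observations for which $\bar p(X_i)/n\le p_{\theta_0}(X_i)$. Each of the remaining observations is fitted better by an atom of mass $1/n$ placed on it than by the true parameter with full mass.

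#### 6.2.3. Subexponential sample sizes

Far below the threshold, the ordering lemma gives an explicit constant. Let $\Pi=N(0,\tau^2I_d)$, and draw $\theta_0$ from $\Pi$. The Bayesian predictive distribution based on $n$ observations has expected excess risk

$$
\frac d2\log\Big(1+\frac{\tau^2}{1+n\tau^2}\Big)\le\frac d{2n}.
\tag{6.8}
$$

**Theorem 6.5 (Comparison with one observation).** *Let $\theta_0\sim\Pi=N(0,\tau^2I_d)$, and suppose that $\log(2n)\le d$. Let $Q$ be any measurably chosen PrO posterior, whose penalty may depend on the sample and on $\theta_0$. Then*

$$
\mathbb E\operatorname{Ex}(Q)\ge\frac d2\log\Big(1+\frac{\tau^2}{1+\tau^2}\Big)-C\,d^{2/3}\{\log(2n)\}^{1/3},
$$

*where $C$ depends only on $\tau$.*

The leading term is the value of (6.8) at $n=1$, and the remainder is $o(d)$ when $\log n=o(d)$.

*Proof.* Put $L=\log(2n)$, $\zeta=L^{1/3}d^{2/3}$ and $t_j=4L^{2/3}d^{1/3}+2Lj$ for $j\ge-1$. Since $L\le d$, we have $t_{-1}\ge t_0/2>1$. For $y\in\mathbb R^d$ and $j\ge0$, let

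$$
\Psi_y(t)=\Pi\{\|\theta-y\|^2\le t\},\qquad
\Sigma_j(y)=\{\theta:\ t_j<\|\theta-y\|^2\le t_{j+1}\}.
$$

*Step 1: domination by single-observation predictors.* Partition $\mathbb R^d$ into sets $\Theta_1,\dots,\Theta_n$ according to the least index $i$ that maximizes $p_\theta(X_i)/p_Q(X_i)$. This ratio is an upper bound for $h$ on $\Theta_i$, and $1/n$ times it is a lower bound for $h$ everywhere. Since $e^{(t_j-t_{j-1})/2}=2n$, the infimum of $h$ over $\{\|\theta-X_i\|^2\le t_{j-1}\}$ is at least twice its supremum over $\Theta_i\cap\Sigma_j(X_i)$. Lemma 4.1 gives

$$
Q(A)\le\frac{\Pi(A)}{\Psi_{X_i}(t_{j-1})}\qquad\text{for all measurable }A\subset\Theta_i\cap\Sigma_j(X_i).
$$

Consequently $p_Q(x)\le\sum_ik(x\mid X_i)$, where the nonrandom function $k$ is

$$
k(x\mid y)=\sup_{\|\theta-y\|^2\le t_0}p_\theta(x)+\sum_{j\ge0}\frac1{\Psi_y(t_{j-1})}\int_{\Sigma_j(y)}p_\theta(x)\,d\Pi(\theta).
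$$

*Step 2: the total mass $m(y)=\int k(x\mid y)\,dx$.* The first term of $k$ is at most $p_y(x)e^{\sqrt{t_0}\|x-y\|}$. By Gaussian concentration of the norm, its integral is at most $e^{\sqrt{t_0d}+t_0/2}\le e^{4\zeta}$.

For the second term, let $\lambda=(t_{j+1}/t_{j-1})^{1/2}$, so that $\lambda-1\le2L/t_{j-1}$. Dilating about $y$ by the factor $\lambda$ gives

$$
\log\frac{\Psi_y(t_{j+1})}{\Psi_y(t_{j-1})}
\le d\log\lambda+\frac{(\lambda-1)\sqrt{t_{j-1}}\,\|y\|}{\tau^2}
\le\zeta\Big(1+\frac{\sqrt2\,\|y\|}{\tau^2\sqrt d}\Big).
$$

Moreover,

$$
\sum_{j\ge0}\frac{\Pi(\Sigma_j(y))}{\Psi_y(t_{j+1})}\le\sum_{j\ge0}\log\frac{\Psi_y(t_{j+1})}{\Psi_y(t_j)}
=-\log\Psi_y(t_0)\le C\{d\log(2d)+\|y\|^2\},
$$

where the last step bounds the prior mass of the unit ball about $y$ from below. Combining these estimates gives $\log m(y)\le C\zeta(1+\|y\|/\sqrt d)$. Since

$$
\mathbb E\max_i\|X_i\|\le\sqrt{1+\tau^2}\,\big(\sqrt d+\sqrt{2\log n}\big)\le C\sqrt d,
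$$

we obtain $\mathbb E\max_i\log m(X_i)\le C\zeta$.

*Step 3: comparison with Bayes.* Let $X$ be a new observation from $P_{\theta_0}$, and put $\sigma=\tau^2/(1+\tau^2)$. Given $X_i=y$ alone, $X$ has the density $b(\cdot\mid y)$ of $N(\sigma y,(1+\sigma)I_d)$. By Step 1,

$$
p_Q(X)\le\max_im(X_i)\cdot\max_ib(X\mid X_i)\cdot\sum_{i=1}^n\frac{k(X\mid X_i)}{m(X_i)\,b(X\mid X_i)}.
$$

Each term of the sum has mean one, so the logarithm of the sum has mean at most $\log n$.

Each $\xi_i=\|X-\sigma X_i\|^2/(1+\sigma)$ is a $\chi^2_d$ variable and satisfies $\mathbb Ee^{u(d-\xi_i)}\le e^{u^2d}$ for $u\ge0$. Hence $\mathbb E\max_i(d-\xi_i)\le2\sqrt{d\log n}$, and

$$
\mathbb E\log p_Q(X)\le C\zeta-\frac d2\log\{2\pi e(1+\sigma)\}+\sqrt{d\log n}+\log n .
$$

Each of the last two terms is at most $\zeta$. Subtracting from $\mathbb E\log p_{\theta_0}(X)=-\frac d2\log(2\pi e)$ proves the theorem. $\square$

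**Remark 6.6 (Approximate solutions).** Our lower bounds concern exact minimizers. Suppose that $D$ is convex and $Q$ is a PrO posterior. For any $Q'$ and $0<t<1$, the objective at $(1-t)Q+tQ'$ is within $-\log(1-t)+tD(Q')$ of the optimum, while its excess risk is at most $\operatorname{Ex}(Q')+\log(1/t)$. An approximate solution can therefore predict far better than the exact one. In particular, averaging a PrO posterior with the Bayesian posterior gives an excess risk within $\log2$ of the better of the two.

## 7. Conclusion

The dual formulation of PrO inference removes the dimension of the parameter from the number of optimization variables. In the models studied here, the same structure makes the required sample size exponential in that dimension. The exponent (1.1) depends only on the model and the data-generating distribution, and no penalty satisfying the data-processing inequality can lower it. The obstruction arises when a single observation can be fitted much better than the best predictive distribution fits it. It is thus relevant to observations with many components, and our results make no claim about high-dimensional parameters with scalar responses.

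Several questions remain open. First, Theorem 6.3 allows a well-chosen divergence to lower the Gaussian threshold for $\log n$ by as much as order $d^{3/4}$, whereas the window in Theorem 6.4 has width of order $\sqrt d$. We do not know whether some divergence achieves the larger shift. Second, penalties that use the geometry of the parameter space, such as transport costs, need not satisfy (3.1) and may avoid the lower bounds. Finally, we have treated only the logarithmic score, and the corresponding thresholds for kernel scores are not determined here.

## Appendix A. Proof of Proposition 4.5

Define

$$
\omega=\sup_Q\Big|(P_n-P_0)\frac{1_E}{r_Q+a}\Big|,
$$

so that (4.4) is immediate. Write $1_E/(r_Q+a)=a^{-1}1_E+\psi(r_Q1_E)$, where $\psi(s)=(s+a)^{-1}-a^{-1}$. The function $\psi$ vanishes at zero and is $a^{-2}$-Lipschitz on $[0,\infty)$. Let $\sigma_1,\dots,\sigma_n$ be independent random signs. The symmetrization and contraction inequalities [3, Chapter 11] give

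$$
\mathbb E\omega\le\frac1{a\sqrt n}+\frac4{a^2}\,\mathbb E\sup_Q\Big|\frac1n\sum_i\sigma_i\,(r_Q1_E)(X_i)\Big|.
$$

The expression inside the absolute value is linear in $Q$, so the supremum may be taken over point masses. Passing to the net changes it by at most $M/n$. Each member of the net is bounded by $M$ and satisfies

$$
P_0(r_\theta^21_E)\le M\,P_0r_\theta\le M .
$$

The maximal form of Bernstein's inequality [3, Chapter 2] bounds the expected maximum over the net by $\sqrt{2MV/n}+MV/(3n)$. Since $M\ge1$, $V\ge\log2$ and $MV\le n$, the bound on $\mathbb E\omega$ follows.

For (4.5), decompose

$$
-P_0(1_E\log r_Q)=P_0\Big(1_E\log\frac1{r_Q+a}\Big)+P_0\Big\{1_E\log\Big(1+\frac a{r_Q}\Big)\Big\}.
$$

By Jensen's inequality and (4.4), the first term is at most $w\log(J/w)$. The integrand of the second term is at most $\sqrt a$ on $\{r_Q\ge\sqrt a\}$. By (4.4) and Markov's inequality, $P_0(E\cap\{r_Q<\sqrt a\})\le2J\sqrt a$. The Cauchy–Schwarz inequality bounds the contribution of this set by $\sqrt{2J}\,a^{1/4}W_Q$. $\square$
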